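\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\pp}{\mathfrak{p}}
\newcommand{\vv}{\mathfrak{g}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\imag}{\boldsymbol{\imath}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Complexity of Optimal Damping for the 1D Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Whether the positions and viscosities of several dampers can be optimized efficiently is a standing question in damping optimization. We study it for the uniform string, with the average displacement as the output and with positions and viscosities as free real variables. For every fixed positive internal damping, and a single input acting through signed point loads, it is NP-hard to approximate the optimal $\Htwo$ or $\Hinf$ norm within any factor. The same holds for the uniform chain of masses. For many inputs and a long string, the problem remains hard to approximate even if any constant multiple of the number of dampers may be used. In that regime, under the exponential time hypothesis, the exponent in the cost of a full grid search for the $\Htwo$ optimum is optimal up to a constant factor. The sign of the load is decisive. For nonnegative point loads, we give a polynomial-time algorithm that places at most $3r$ dampers and attains the best $\Htwo$ norm of $r$ dampers, up to an absolute factor and an arbitrarily small tolerance. Finally, exact $\Htwo$ optimization is NP-hard even under uniform forcing, when the instance prescribes the internal damping, the viscosity, and a finite set of admissible positions.
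\end{abstract}

\noindent\textbf{Keywords:} damping optimization, wave equation, $\Htwo$ norm, $\Hinf$ norm, NP-hardness, approximation algorithm

\section{Introduction}

Consider a string of length $\ell$, stiffness $k$, and internal damping $d>0$, which carries $r$ dampers with positions $\pp_j\in(0,\ell)$ and viscosities $\vv_j\in[0,\infty)$:
\begin{subequations}\label{eq:pde}
\begin{gather}
q_{tt}+\Bigl(d+\sum_{j=1}^r\vv_j\delta_{\pp_j}\Bigr)q_t=kq_{xx}+b^{\mathrm T}u(t),\qquad x\in(0,\ell),\ t>0,\\
q(0,t)=q(\ell,t)=0,\qquad y(t)=\frac1\ell\int_0^\ell q(x,t)\dif x.
\end{gather}
\end{subequations}
The input is $u(t)\in\mathbb R^m$, and the \emph{load} $b$ is a finite $\mathbb R^m$-valued measure. A choice of positions and viscosities is a \emph{design}. If $H$ is the transfer function from $u$ to $y$, the problem is to find
\begin{equation}\label{eq:opt}
\opt_r(b)=\inf\{\|H\|:\text{designs with at most $r$ dampers}\},
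\end{equation}
where $\|H\|$ is the $\Htwo$ or the $\Hinf$ norm. We rescale to $\ell=k=1$. This replaces $d$ by $d\ell/\sqrt k$, so a large $d$ describes a long string of a fixed material.

Mlinari\'c, Gugercin, and Tomljanovi\'c~\cite{MGT25} posed this problem for $r=1$. They derived $H$ explicitly for uniform and boundary forcing and examined both norms numerically. They name the efficient optimization of damper positions as an open problem, and propose continuous positions as a way around the combinatorial search needed in discrete models. We determine how far such an approach can go when the number of dampers grows.

\subsection{Prior Work on Damper Placement}

A string with one point damper was analyzed in~\cite{BRT82,AHT01,CH08}, and the best position of one damper in discrete string and rod models in~\cite{TV25}. For several dampers, the available methods include heuristics~\cite{KPTT19}, gradient descent~\cite{TT26}, reweighted $\ell_1$ minimization~\cite{UGT26}, and greedy selection~\cite{NT26}. They are usually assessed against exhaustive search. Naki\'c and Truhar~\cite{NT26}, who work with the average total energy, record that the complexity of the joint problem in positions and viscosities is open. We know of no hardness result and no approximation guarantee for~\eqref{eq:opt}.

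\subsection{Prior Work on Actuator and Sensor Selection}

Selecting actuators or sensors for a general linear system is NP-hard, and in several formulations hard to approximate~\cite{Ols14,TRPJ14,YWRS20}. These reductions encode the instance in the system matrices and choose from a finite list of devices. That freedom is absent in~\eqref{eq:opt}. The structure is a uniform string and the output is fixed. Moreover, a reduction has to control all real positions and viscosities, including clusters of dampers and their multiple reflections.

\subsection{Outline}

A \emph{grid load} is a load $b=\sum_{i=1}^{n-1}b_i\delta_{i/n}$, given by the full list of its weights $b_i\in\mathbb Q^m$. We write $\|b\|$ for the sum of the total variations of its components, and take $1\le r\le n$. The results are the following.
\begin{enumerate}
\item For any fixed $d>0$, either norm, and scalar grid loads, it is NP-hard to distinguish $\opt_r(b)=0$ from $\opt_r(b)\ge n^{-3}\|b\|$. This also holds for the uniform chain (Theorem~\ref{thm:single}).
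\item For vector grid loads and $d=n$, no fixed power of $n$ is achievable as an approximation factor in polynomial time, even with a constant multiple of $r$ dampers, unless $\mathrm P=\mathrm{NP}$. Under the exponential time hypothesis, the time needed to compute the $\Htwo$ optimum to a sufficiently high inverse polynomial accuracy is $n^{\Theta(r)}$ (Theorems~\ref{thm:multi} and~\ref{thm:search}).
\item For nonnegative grid loads and any $d>0$, a convex quadratic program yields at most $3r$ dampers with $\|H\|_{\Htwo}\le C\opt_r(b)+\varepsilon$, where $C$ is absolute. For $d\le1$, it yields $O(r)$ dampers with $\|H\|_{\Htwo}\le\opt_r(b)+\varepsilon$ (Theorem~\ref{thm:positive}).
\item For the uniform forcing of~\cite{MGT25}, the optimal $\Htwo$ norm has the exact order $1/(r\sqrt{r+d})$ (Corollary~\ref{cor:uniform}). Exact $\Htwo$ optimization is NP-hard if the instance prescribes $d$, the viscosity, and the admissible positions (Theorem~\ref{thm:uniform}).
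\end{enumerate}
Section~\ref{sec:wave} proves estimates that hold uniformly over all designs. Sections~\ref{sec:single}--\ref{sec:uniform} treat the four kinds of forcing in turn, and Section~\ref{sec:conc} concludes.

\section{Wave Equation}\label{sec:wave}

\subsection{Frequency Domain Analysis and Transfer Functions}

Throughout, $\re s\ge0$ and $z=\sqrt s\sqrt{s+d}$ with principal roots. For $s\ne0$ we have the elementary bounds
\begin{equation}\label{eq:z}
\re z\ge\re s,\qquad \re(z/s)>0,\qquad |z|\ge|s|,\qquad |z-s|\le d.
\end{equation}
For $s=\imag\omega$, the identity $2(\re z)^2=|\omega|\sqrt{\omega^2+d^2}-\omega^2$ gives
\begin{equation}\label{eq:zaxis}
\re z\le d/2,\qquad \re z\ge|z|/3\ \text{ if }|\omega|\le d,\qquad \re z\ge d/3\ \text{ if }|\omega|\ge d.
\end{equation}

Coinciding dampers can be merged, so we take the positions distinct. As a tool, we also use \emph{extended designs}, in which $\vv_j=\infty$ is allowed. Such a damper is a \emph{support}, and the supports cut $(0,1)$ into \emph{cells}. On the space of functions in $H_0^1(0,1)$ that vanish at the supports, let
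\[
a_s(u,v)=\int_0^1u'v'\dif x+z^2\int_0^1uv\dif x+s\sum_{\vv_j<\infty}\vv_ju(\pp_j)v(\pp_j).
\]
With $\omega=\im s$, we have $|\im a_s(u,\bar u)|\ge d|\omega|\|u\|_2^2$ and $\re a_s(u,\bar u)\ge\|u'\|_2^2-\omega^2\|u\|_2^2$. Hence
\begin{equation}\label{eq:coercive}
\mathcal E(u):=\|u'\|_2^2+\omega^2\|u\|_2^2\le(1+2|\omega|/d)\,|a_s(u,\bar u)|.
\end{equation}
By the Lax--Milgram lemma, each finite measure $f$ determines a unique $Q_f$ with $a_s(Q_f,v)=\int v\dif f$ for all $v$, and $\|Q_f\|_\infty\le(1+2|\omega|/d)\|f\|$. This is the Laplace transform of~\eqref{eq:pde} with zero initial data.

Let $G=Q_{\mathrm dx}$ be the displacement transfer function for uniform forcing, and put $V=1-z^2G$. Between dampers, $V''=z^2V$. Since $a_s$ is symmetric,
\begin{equation}\label{eq:H}
H(s)=\int_0^1G(x,s)\dif b(x)^{\mathrm T}.
\end{equation}
With $|\cdot|$ the Euclidean norm, the two criteria are
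\[
\|H\|_{\Htwo}^2=\frac1{2\pi}\int_{\mathbb R}|H(\imag\omega)|^2\dif\omega,\qquad
\|H\|_{\Hinf}=\sup_{\omega\in\mathbb R}|H(\imag\omega)|.
\]

We write $G_P,V_P,H_P$ for the extended design that consists of supports at a finite set $P$. If $x$ has distances $\xi$ and $\xi'$ from the ends of its cell, then
\begin{equation}\label{eq:cell}
V_P(x)=\frac{e^{-z\xi}+e^{-z\xi'}}{1+e^{-z(\xi+\xi')}},\qquad
G_P(x)=\frac{(1-e^{-z\xi})(1-e^{-z\xi'})}{z^2\,(1+e^{-z(\xi+\xi')})}.
\end{equation}

\subsection{Estimates That Are Uniform in the Design}

Put $K=K(s)=(1+2|s|/d)(1+|z|^2)$. In this section $C$ denotes an absolute constant.

\begin{lemma}\label{lem:apriori}
The following hold for extended designs with $r$ dampers.
\begin{enumerate}
\item[(a)] On each cell, $|Q_f'|$ is at most the total variation of $f-z^2Q_f\dif x$ on that cell. In particular, $\|Q_f\|_\infty\le\|Q_f'\|_\infty\le K\|f\|$.
\item[(b)] For two such designs and $s\neq0$,
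\[
\|G-\tilde G\|_\infty\le CK^2\sum_{j=1}^r\Bigl(|\pp_j-\tilde\pp_j|+\Bigl|\frac1{1+|s|\vv_j}-\frac1{1+|s|\tilde\vv_j}\Bigr|\Bigr).
\]
\item[(c)] $\|G(\cdot,\imag\omega)\|_\infty\le C(d+1/d)\sqrt{r+1}\,/(1+|\omega|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Work in one cell, let $\mu=\sum\vv_j\delta_{\pp_j}$ over its dampers, and assume $\im s\ge0$ by conjugation. By superposition, it suffices to show that the solution of $-\phi''+s\mu\phi=\delta_x$ that vanishes at the ends of the cell satisfies $|\phi'|\le1$.

Let $u$ solve the homogeneous equation with $u=0$ and $u'=1$ at the left end. Between dampers, $u'$ is constant and $u/u'$ increases by a positive number. At a damper, $u'/u$ increases by $s\vv_j$. So $u'/u$ stays nonzero and in the closed first quadrant, and $|u'|$ is nondecreasing. The same holds from the right end, with $-u'/u$. Let $m_-$ and $m_+$ be the one-sided limits of these two quotients at $x$. Then $\phi(x)=1/(m_-+m_++s\mu\{x\})$. All three summands lie in the first quadrant, so $|\phi'|\le\max(|m_-|,|m_+|)\,|\phi(x)|\le1$.

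(b) By continuity, we may take $x$ different from all damper positions. Let $\tilde Q$ be the response of the second design to $\delta_x$. Write
\[
-G''+z^2G=1-\sum F_j\delta_{\pp_j},\qquad
-\tilde Q''+z^2\tilde Q=\delta_x-\sum\tilde F_j\delta_{\tilde\pp_j}.
\]
By (a), $|F_j|,|\tilde F_j|\le2K$. Green's identity and $\int\tilde Q=\tilde G(x)$ give
\[
G(x)-\tilde G(x)=\sum_j\bigl(\tilde F_jG(\tilde\pp_j)-F_j\tilde Q(\pp_j)\bigr).
\]
Up to an error of $4K^2|\pp_j-\tilde\pp_j|$, the $j$th term equals $\tilde F_jG(\pp_j)-F_j\tilde Q(\tilde\pp_j)$. Put $\theta=1/(1+|s|\vv_j)$. We have $F_j=s\vv_jG(\pp_j)$ at a finite damper and $G(\pp_j)=0$ at a support. In both cases $G(\pp_j)=\theta A$ and $F_j=(s/|s|)(1-\theta)A$ for some $|A|\le3K$. With the same notation for $\tilde Q$, the term becomes $(s/|s|)A\tilde A(\theta-\tilde\theta)$.

(c) For $|\omega|\le1$, use $\|G\|_\infty\le1+2/d$. For $|\omega|\ge1$, let $P$ be the set of all positions and
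\[
\chi(x)=\bigl(1-|\omega|\dist(x,P\cup\{0,1\})\bigr)_+,\qquad\text{so that}\quad\mathcal E(\chi)\le4(r+1)|\omega|.
\]
The function $u=\chi-V$ vanishes at the ends and the supports, and $a_s(u,v)=\int\chi'v'+z^2\int\chi v$. Since $|z|^2\le(1+d)\omega^2$, inequality~\eqref{eq:coercive} gives $\mathcal E(u)^{1/2}\le(1+2|\omega|/d)(1+d)\mathcal E(\chi)^{1/2}$. The claim follows from $\|u\|_\infty^2\le\mathcal E(u)/|\omega|$ and $|G|\le(1+|u|)/\omega^2$.
\end{proof}

The function $H$ is analytic in the right half-plane, continuous up to the axis, and of polynomial growth. By (c) and the Phragm\'en--Lindel\"of principle, $(1+s)H$ is bounded. Thus $H$ lies in both Hardy spaces, and for either norm
\begin{equation}\label{eq:point}
|H(s)|\le\|H\|\qquad\text{for }\re s\ge1.
\end{equation}
Using (b) for $1/\Omega\le|\omega|\le\Omega$ and (c) elsewhere, we also obtain the following.

\begin{corollary}\label{cor:stiff}
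Replace the supports of an extended design by dampers with viscosities at least $\vv$. Then $H$ changes by at most $\varepsilon\|b\|$ in $\Htwo$ once $\vv$ exceeds a fixed polynomial in $r$, $d$, $1/d$, and $1/\varepsilon$. As $\vv\to\infty$, the change tends to zero uniformly on $|\omega|\ge\omega_0$, for each $\omega_0>0$.
\end{corollary}

The convergence is generally not uniform near $\omega=0$, because finite viscosities do not affect $H(0)$. The $\Hinf$ norm will need a separate argument there.

\begin{lemma}\label{lem:real}
Let $s>0$, and let $P$ be the set of positions of a design. Then $G\ge G_P\ge0$,
\[
e^{-zx}\le V(x)\le\min\bigl\{1,\,2e^{-z\dist(x,P\cup\{0,1\})}\bigr\},\qquad
|G'|\le1,\qquad s\sum_j\vv_jG(\pp_j)\le1.
\]
\end{lemma}

\begin{proof}
Testing with the negative part of $G$ shows that $G\ge0$. The maximum principle then gives $G_P\le G\le G_\emptyset$, and~\eqref{eq:cell} gives the bounds on $V$. By Lemma~\ref{lem:apriori}(a), $|G'|\le\int V\le1$. Integrating the equation yields $s\sum\vv_jG(\pp_j)=\int V+G'(1)-G'(0)\le1$.
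\end{proof}

\begin{lemma}\label{lem:isolated}
Let a damper $(\pp,\vv)$ have distance at least $\varrho$ from the other dampers and from the ends. Let $\varrho\re z\ge1$, and put $\rho=\vv s/(2z+\vv s)$. Then $|\rho|\le1$, and for $|x-\pp|\le\varrho/2$,
\[
\bigl|V(x)-\rho e^{-z|x-\pp|}\bigr|\le6(1+\|V\|_\infty)\,e^{-\varrho\re z/2}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:z}, $|1-2\rho|\le1$. The difference on the left solves $-E''+z^2E+s\vv\delta_\pp E=0$ for $\xi=|x-\pp|<\varrho$. Its odd and even parts therefore have the form $c(e^{z\xi}+\theta e^{-z\xi})$, with $\theta=-1$ and $\theta=1-2\rho$, respectively. Each is at most $1+\|V\|_\infty$ in modulus at $\xi=\varrho$. So $|c|\le\frac32(1+\|V\|_\infty)e^{-\varrho\re z}$, and the claim follows.
\end{proof}

\subsection{Finite-dimensional Approximation}\label{sec:chain}

The \emph{uniform chain} with mesh $1/\nu$ is obtained by replacing $\mathrm dx$ with $\mathfrak m=\nu^{-1}\sum_{i=1}^{\nu-1}\delta_{i/\nu}$ in the term $z^2\int uv$ and in the output. Loads and dampers sit at the nodes. This is the finite difference model of~\cite[Section~2.3]{MGT25}. Denote its displacement transfer function by $G^\nu$.

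Parts (a) and (b) of Lemma~\ref{lem:apriori} hold for the chain with the same proofs, except that the bound $2K$ on $F_j$ and $\tilde F_j$ becomes $3K$. In place of (c), the imaginary part of $a_s$ gives $|G^\nu(x,\imag\omega)|\le\sqrt\nu/(d|\omega|)$. Hence~\eqref{eq:point} holds, and so does the convergence as $\vv\to\infty$ in Corollary~\ref{cor:stiff}. Subtracting the equations of the chain and the string gives
\[
G^\nu(x)-G(x)=\int VQ^\nu_{\delta_x}\,(\mathrm d\mathfrak m-\mathrm dx).
\]
The integrand vanishes at both ends and has Lipschitz constant at most $4K^3$. So, for the same design,
\begin{equation}\label{eq:chain}
\|G^\nu-G\|_\infty\le4K^3/\nu.
\end{equation}

\section{Signed Forcing with a Single Input}\label{sec:single}

\begin{theorem}\label{thm:single}
Fix $d>0$ and either norm. Given $r$ and a scalar grid load $b\ne0$, it is NP-hard to distinguish
\[
\opt_r(b)=0\qquad\text{from}\qquad\opt_r(b)\ge n^{-3}\|b\|.
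\]
This holds with weights whose numerators and denominators are bounded by a polynomial in $n$. It also holds for the uniform chain with mesh $1/n$.
\end{theorem}

We construct the load first and then prove the two directions of the reduction.

\subsection{Constructing the Load}

In the \emph{pairing problem}, we are given positive integers $a_1,\dots,a_{2N}$ and targets $W_1,\dots,W_N$ in unary, with $\max a_i<\min W_j$. We ask whether the $a_i$ can be split into $N$ pairs with sums $W_1,\dots,W_N$.

This problem is NP-complete. Indeed, numerical matching with target sums, in which each pair takes one number from each of two given lists, is strongly NP-complete~\cite[SP17]{GJ79}. If all its numbers are below $T$, add $2T$ to the first list, $4T$ to the second, and $6T$ to the targets. Then only mixed pairs can meet a target.

Instances with bounded $N$ can be solved by enumeration, so we assume that $N$ exceeds a constant depending on $d$. In this section, implied constants and the constants $c>0$ depend only on $d$. Let $R$ be the least even integer with $R\ge\max\{N,W_1,\dots,W_N\}$, and set
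\[
M=R^3,\qquad\Lambda=R^{-9},\qquad\Delta=R^{-11},\qquad h=1/n=R^{-36},\qquad r=4N+2.
\]
Starting at $x=\Lambda$, lay the following $3N$ intervals end to end.
\begin{itemize}
\item For each $j$, a \emph{target block} of length $2\Delta+W_jh$. It carries two atoms of weight $+1$, one at distance $\Delta$ from each end.
\item For each $i$, an \emph{item block} of length $\Delta+a_ih$. It carries one atom of weight $-1$, at distance $\Delta$ from its left end.
\end{itemize}
Put an atom of weight $M$ at each of the $3N+1$ endpoints, and call the resulting measure $b_0$. Its total mass is $B=(3N+1)M$, and $\|b_0\|\le2B=O(R^4)$. The blocks have total length at most $5\Lambda/N$.

Finally, let $w(x)=x(1-x)/2$ and add a counterweight:
\[
b=b_0-\beta\delta_{1/2},\qquad\beta=8\int w\dif b_0.
\]
Then $\beta$ is a multiple of $n^{-2}$, and
\begin{equation}\label{eq:beta}
\int w\dif b=0,\qquad\beta=(4+O(1/N))B\Lambda,\qquad R^{-6}\le\beta=O(R^{-5}).
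\end{equation}

The endpoints of all blocks and the midpoints of the target blocks are the \emph{sites} $x_1,\dots,x_{r-1}$. They are at least $\Delta$ apart. Each atom of $b_0$ lies within $Rh$ of exactly one site, to which we say it \emph{belongs}. The net weight $B_j$ belonging to $x_j$ is at least $M-1$ at an endpoint and equals $2$ at a midpoint.

\subsection{From a Pairing to a Design}

\begin{lemma}\label{lem:yes}
If a pairing exists, then $\opt_r(b)=0$ in both norms. This holds for the string, and for every chain whose mesh $1/\nu$ has $\nu$ divisible by $n$.
\end{lemma}

\begin{proof}
Let $P$ consist of the endpoints, the point $1/2$, and one point in each target block. If $W_j=a_i+a_{i'}$ in the pairing, take that point at distance $\Delta+a_ih$ from the left end of block $j$. Then $|P|=r$, and $G_P$ vanishes at the atoms of weight $M$ and $-\beta$. For each $i$, one atom of weight $+1$ and one of weight $-1$ have distances $\Delta$ and $a_ih$ from the ends of their cells. By~\eqref{eq:cell}, their contributions cancel. Hence $H_P\equiv0$.

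Write $P=\{\pp_1<\dots<\pp_r\}$, $\pp_0=0$, and $\pp_{r+1}=1$. The piecewise linear interpolant $w_P$ of $w$ at these points satisfies $-w_P''=\sum\gamma_j\delta_{\pp_j}$, where $\gamma_j=(\pp_{j+1}-\pp_{j-1})/2$. Choose the viscosities
\[
\vv_j=\lambda\gamma_j/w(\pp_j),\qquad\lambda\to\infty.
\]
By Corollary~\ref{cor:stiff}, $H\to0$ in $\Htwo$, and uniformly away from $\omega=0$.

For small $\omega$, observe that with these viscosities
\[
G^0=w-\frac{\lambda s}{1+\lambda s}\,w_P\qquad\text{solves}\qquad-(G^0)''+s\sum_j\vv_j\delta_{\pp_j}G^0=1.
\]
We have $\int w\dif b=0$ and $\int(w-w_P)\dif b=H_P(0)=0$, so $\int G^0\dif b=0$. The difference $G-G^0$ solves the same equation with right-hand side $-z^2G$. The proof of Lemma~\ref{lem:apriori}(a) therefore gives $|H(s)|\le|z|^2K\|b\|$. This tends to zero as $s\to0$, uniformly in $\lambda$. Thus $H\to0$ in $\Hinf$ as well.

For the chain, replace $w$ by its piecewise linear interpolant on the mesh, which solves $-w''=\mathfrak m$. The function $G_P^\nu(x)$ again depends only on the unordered pair of distances from $x$ to the ends of its cell, so the argument is unchanged.
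\end{proof}

\subsection{From a Design to a Pairing}

\begin{lemma}\label{lem:no}
Suppose that a design with at most $r$ dampers on the string satisfies
\begin{equation}\label{eq:small}
|H(s)|\le R^{-84}\qquad\text{for }\re s\ge1,\ |s|\le2R^{41}.
\end{equation}
Then a pairing exists.
\end{lemma}

\begin{proof}
\emph{Step 1: every site has a damper.}
Take $s=s_0=R^{12}$, so that $R^{12}\le z=O(R^{12})$. We have $z^2H=\int(1-V)\dif b$ and $0\le1-V\le1$. Since $|G'|\le1$, moving the atoms of $b_0$ to their sites changes this integral by at most $z^2\|b_0\|Rh=O(R^{-7})$. By~\eqref{eq:beta} and~\eqref{eq:small},
\begin{equation}\label{eq:sites}
\sum_{j=1}^{r-1}B_j\bigl(1-V(x_j)\bigr)\le2\beta.
\end{equation}
In particular $V(x_j)\ge1/2$. By Lemma~\ref{lem:real}, there is a damper $(\pp_j,\vv_j)$ with $|\pp_j-x_j|\le(\log4)/z<\Delta/10$. This accounts for $r-1$ dampers, which are at least $0.8\Delta$ apart. At most one damper remains.

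Call $j$ \emph{isolated} if every other damper has distance at least $0.4\Delta$ from $\pp_j$. All but at most one of the indices $j\le r-1$ are isolated. For these, Lemma~\ref{lem:isolated} and $s\le z$ give
\[
\frac2{2+\vv_j}\le1-\rho_j\le1-V(x_j)+12e^{-R/5}.
\]
Together with~\eqref{eq:sites}, this yields
\begin{equation}\label{eq:visc}
\sum_{j\text{ isolated}}\frac{2B_j}{2+\vv_j}\le3\beta.
\end{equation}

\emph{Step 2: the remaining damper is near the counterweight.}
Suppose that no damper lies in $(0.4,0.6)$. At least $3N$ endpoints are isolated. Over these, \eqref{eq:visc} gives $\sum1/(2+\vv_j)=O(N\Lambda)$, and the Cauchy--Schwarz inequality gives $\sum\vv_j\ge cN/\Lambda$.

Now apply Lemma~\ref{lem:real} at $s=1$. Since $\sum\vv_jG(\pp_j)\le1$, one of these dampers has $G(\pp_j)=O(\Lambda/N)$. Since $|G'|\le1$, we get $G=O(\Lambda/N)$ on all blocks. On the other hand, $G(1/2)\ge c$ by~\eqref{eq:cell}. Hence
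\[
H(1)\le O(B\Lambda/N)-c\beta\le-c\beta/2,
\]
which contradicts~\eqref{eq:small}. So the remaining damper exists and lies in $(0.4,0.6)$. Every site is therefore isolated, and~\eqref{eq:visc} gives $1/\vv_j=O(R^{-5})$ for all $j\le r-1$.

\emph{Step 3: the travel times cancel.}
Let $s=s_0+\imag\eta/h$ with $|\eta|\le R^5$. Then $\re z\ge R^{12}$, $\|V\|_\infty\le R^{O(1)}$, and $|1-\rho_j|\le2|z|/(\vv_j|s|)=O(R^{-5})$. For an atom $x$ of $b_0$ that has weight $b_x$ and belongs to $x_j$, put $t_x=|x-\pp_j|/h$. Lemma~\ref{lem:isolated} and $|z-s|\le d$ give
\[
V(x)=e^{-sht_x}+O(R^{-5}).
\]
The same lemma with $\varrho=0.2$ gives $V(1/2)=O(1)$. By~\eqref{eq:small}, $z^2H=O(R^{-2})$. Therefore
\[
\Psi(\eta):=\sum_xb_x\bigl(1-e^{-(s_0h+\imag\eta)t_x}\bigr)=O(1/R)\qquad\text{for }|\eta|\le R^5.
\]
For all real $\eta$, we have $|\Psi(\eta)|\le2\|b_0\|=O(R^4)$.

For an integer $0\le a\le R$, let $\varphi_a(t)=(1-4|t-a|)_+$. By Fourier inversion, $\varphi_a(t)=\int\psi_a(\eta)e^{-\imag\eta t}\dif\eta$ with $\psi_a(\eta)=O(1/(1+\eta^2))$. Thus $\int\psi_a\Psi=O(1/R)$. Also, $e^{-s_0ht}=1+O(R^{-23})$ wherever $\varphi_a(t)\ne0$. We conclude that
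\begin{equation}\label{eq:tent}
\sum_xb_x\bigl(\varphi_a(0)-\varphi_a(t_x)\bigr)=O(1/R).
\end{equation}

\emph{Step 4: reading off the pairing.}
For $a=0$, the terms of~\eqref{eq:tent} are $b_x\min\{1,4t_x\}$. The negative weights sum to $-2N$, so every atom of weight $M$ has $t_x=O(R^{-2})$. Consequently, the atom of weight $-1$ in item block $i$ has $t_x=a_i+O(R^{-2})$. For $a\ge1$, equation~\eqref{eq:tent} becomes
\[
\sum_{x:\,b_x=1}\varphi_a(t_x)=\#\{i:a_i=a\}+O(1/R).
\]
So at least $\#\{i:a_i=a\}$ atoms of weight $+1$ have $|t_x-a|<1/4$. There are exactly $2N$ atoms of weight $+1$. Hence they correspond bijectively to the indices $i$, with $|t_x-a_i|<1/4$.

Let the two atoms of target block $j$ have values $t,t'$ and indices $i,i'$. They are $W_jh$ apart and refer to the same damper. So $t+t'=W_j$ or $|t-t'|=W_j$. The second case is impossible because $\max a_i\le W_j-1$. Thus $|a_i+a_{i'}-W_j|<1/2$, which means $a_i+a_{i'}=W_j$.
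\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The construction takes polynomial time. If a pairing exists, Lemma~\ref{lem:yes} applies. Conversely, if $\|H\|<n^{-3}\|b\|=O(R^{-104})$ for some design, then~\eqref{eq:point} gives~\eqref{eq:small}, and a pairing exists.

For the chain, regard $b$ as a load on the finer grid $\nu=n^{13}$. On the range of $s$ in~\eqref{eq:small}, $K=O(R^{123})$. By~\eqref{eq:chain}, the transfer functions of the chain and the string differ there by $O(R^{369+4-468})=O(R^{-95})$. So a chain design with norm below $\nu^{-3}\|b\|$ again satisfies~\eqref{eq:small} on the string.
\end{proof}

Step 4 recovers the pairing by rounding the positions. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns $r$ dampers with $\|H\|\le A\opt_r(b)+n^{-3}\|b\|/2$, however large the factor $A$ is allowed to be.

\section{Signed Forcing with Multiple Inputs}\label{sec:multi}

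Theorem~\ref{thm:single} leaves open whether additional dampers help, and how the cost must grow with $r$. We answer both questions for long strings with several inputs. We use the exponential time hypothesis (ETH) in the following form, justified in~\cite{IPZ01}: for some $\delta>0$, 3-SAT with $\mu$ clauses cannot be decided in time $O(2^{\delta\mu})$.

\subsection{Hardness with Additional Dampers}

\begin{theorem}\label{thm:multi}
Fix integers $\alpha\ge4$ and $\gamma\ge1$, and either norm. Consider grid loads with $m\le n$, integer weights, and $\|b\|\le n$, and let $d=n$. It is NP-hard to distinguish
\[
\opt_r(b)\le n^{-\alpha}\qquad\text{from}\qquad\opt_{\gamma r}(b)\ge n^{-3}.
\]
Under ETH, for $\gamma=1$, these cases cannot be distinguished in time $f(r)n^{o(r)}$ for any function $f$.
\end{theorem}

\begin{proof}
As in~\cite{ABSS97}, we encode exact covers by linear equations. Let $S_1,\dots,S_N$ be subsets of a set $U$. By adding empty sets, assume that $N$ is large and $N\ge\max\{|U|,\gamma r\}$. Constants may depend on $\alpha$. Put
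\[
\Delta=\frac1{N+1},\qquad h=\frac1n=\Delta^{10\alpha},\qquad x_j=j\Delta,\qquad\tau_t=3\alpha th,
\]
for $0\le j\le N$ and $1\le t\le N+1$. The intervals $I_{j,t}=x_j+\tau_t+[-\alpha h,\alpha h]$ are disjoint, and $I_{j,t}\subset(x_j,x_j+\Delta/4)$. There is one input for each pair $(e,t)$ with $e\in U$. Its load is
\[
b_{e,t}=\sum_{j:\,e\in S_j}\pi_{x_j+\tau_t}-\pi_{\tau_t},\qquad
\pi_x=\sum_{i=-\alpha}^\alpha(-1)^{\alpha+i}\binom{2\alpha}{\alpha+i}\delta_{x+ih}.
\]
The bounds $m\le n$ and $\|b\|\le n$ hold. If no damper lies in $\bigcup_jI_{j,t}$, then $V$ is a combination of $e^{\pm zx}$ on each of these intervals, and
\begin{equation}\label{eq:channel}
H_{e,t}=\frac{(2\sinh(zh/2))^{2\alpha}}{z^2}\Bigl(V(\tau_t)-\sum_{j:\,e\in S_j}V(x_j+\tau_t)\Bigr).
\end{equation}

\emph{Suppose that $U$ has no cover by $\gamma r$ of the sets.}
Take any design with at most $\gamma r\le N$ dampers. For some $t$, no damper lies in $\bigcup_jI_{j,t}$. At most $\gamma r$ of the points $x_j$ have a damper at distance less than $\Delta/2$, and the corresponding sets miss some $e\in U$. Choose the real $s\ge1$ with $z=n\Delta$. By Lemma~\ref{lem:real}, $V(\tau_t)\ge e^{-3\alpha}$, while $V(x_j+\tau_t)\le2e^{-n\Delta^2/4}$ whenever $e\in S_j$. By~\eqref{eq:point} and~\eqref{eq:channel},
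\[
\|H\|\ge H_{e,t}(s)\ge\tfrac12e^{-3\alpha}\Delta^{2\alpha}n^{-2}\ge n^{-3}.
\]

\emph{Suppose that the sets $S_j$, $j\in J$, partition $U$, where $|J|\le r$.}
Put supports at $P=\{x_j:j\in J\}$, and let $s=\imag\omega$. By~\eqref{eq:zaxis}, $|1+e^{-zL}|$ is bounded below by an absolute constant for all $L\ge\Delta$. So~\eqref{eq:cell} gives
\[
V_P(x_j+\tau_t)=\mathbf 1_{J\cup\{0\}}(j)\,e^{-z\tau_t}+O(e^{-\Delta\re z/2}).
\]
Each $e$ is covered exactly once, so the main terms cancel in~\eqref{eq:channel}. Since $h\re z\le1/2$,
\[
|H_{e,t}(\imag\omega)|\le CN|z|^{-2}\min\{1,|z|h\}^{2\alpha}e^{-\Delta\re z/2}.
\]
By~\eqref{eq:zaxis}, this is $O(N(h/\Delta)^{2\alpha})$ for $|\omega|\le n$, and $O(N\omega^{-2}e^{-n\Delta/6})$ for $|\omega|\ge n$. There are at most $\Delta^{-2}$ inputs. Both norms of $H_P$ are therefore $O(\Delta^{-2\alpha-2}n^{1/2-2\alpha})$, which is below $n^{-\alpha}/2$.

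Now replace the supports by large finite viscosities. By~\eqref{eq:channel} and Lemma~\ref{lem:apriori}(a), $H(\imag\omega)\to0$ as $\omega\to0$, uniformly in the viscosities. Corollary~\ref{cor:stiff} then gives $\opt_r(b)\le n^{-\alpha}$ in both norms.

\emph{Complexity.}
For each fixed $\gamma$, it is NP-hard to distinguish set systems with an exact cover by $r$ sets from those with no cover by $\gamma r$ sets~\cite{BGLR93,ABSS97}. This proves the first claim.

For the second, we use the standard device of splitting a formula into groups. Divide the $\mu$ clauses of a 3-SAT instance into $r$ groups of at most $\lceil\mu/r\rceil$ clauses. Let $U$ contain the group indices $i$, and the triples $(v,i,j)$ in which $i\ne j$ and the variable $v$ occurs in both groups. For each assignment of the variables of group $i$ that satisfies this group, form a set. It contains $i$, all $(v,i,j)$ with $v$ true, and all $(v,j,i)$ with $v$ false.

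A cover by $r$ sets uses one assignment from each group. It covers both $(v,i,j)$ and $(v,j,i)$ if and only if the two assignments agree on $v$, and in that case it covers each once. So satisfiable formulas give exact covers by $r$ sets, and unsatisfiable ones give no cover by $r$ sets. For fixed $r$ and large $\mu$, we have $n\le2^{C\mu/r}$ with $C$ independent of $r$. An algorithm with running time $f(r)n^{o(r)}$, applied with a large fixed $r$, would contradict ETH.
\end{proof}

\subsection{The Cost of a Full Search}

\begin{theorem}\label{thm:search}
Let $b$ be a grid load with $m\le n$ and $\|b\|\le n$, let $d\in[1/n,n]$ be rational, and let $0<\varepsilon<1$. A design with at most $r$ dampers and $\|H\|_{\Htwo}\le\opt_r(b)+\varepsilon$, together with its norm to accuracy $\varepsilon$, can be computed in time $(n/\varepsilon)^{O(r)}$ times a polynomial in the input length.
\end{theorem}

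\begin{proof}
Put $X=n/\varepsilon$. By Lemma~\ref{lem:apriori}(c), there is $\Omega=X^{O(1)}$ such that the frequencies outside $1/\Omega\le|\omega|\le\Omega$ contribute at most $\varepsilon/10$ to the norm of any design. By part (b), on this band $H$ is Lipschitz in the variables $\pp_j$ and $1/(1+\vv_j)$, with constant $X^{O(1)}$. So it suffices to try all designs in which these variables are positive multiples of $1/\nu$, for a suitable multiple $\nu=X^{O(1)}$ of $n$. There are at most $\nu^{2r}$ of them.

For each, \eqref{eq:chain} reduces the evaluation of $H(\imag\omega)$ to a tridiagonal linear system. The viscosities are at most $\nu$, so each component satisfies $|\partial_sH_i|=|(\partial_sa_s)(G,Q_{b^{(i)}})|\le X^{O(1)}$ on the band, where $b^{(i)}$ is the $i$th component of $b$. A Riemann sum with $X^{O(1)}$ terms therefore gives the norm to accuracy $\varepsilon/4$.
\end{proof}

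Take $\varepsilon=n^{-4}$. Theorems~\ref{thm:multi} and~\ref{thm:search} show that, under ETH, the exponent of a full search is optimal up to a constant factor on this class of instances.

\section{Nonnegative Forcing}\label{sec:positive}

We now assume that every component of $b$ is nonnegative, and we use the $\Htwo$ norm. All constants in this section are absolute. In particular, they do not depend on $b$, $m$, $r$, or $d$.

\subsection{Eliminating the Viscosities}

Let $P\subset(0,1)$ be finite. For $x\notin P$, let $\xi$ be the distance from $x$ to $P\cup\{0,1\}$, and let $L$ be the length of the component of $(0,1)\setminus P$ that contains $x$. For $\omega>0$ and $\zeta=\sqrt{\omega^2+d\omega}$, define
\[
\Gamma_P(x,\omega)=\min\{\zeta^{-2},\ \xi/\zeta,\ \xi L\},\qquad
\Phi_P(\omega)=\int\Gamma_P(x,\omega)\dif b(x),\qquad
E(P)=\|\Phi_P\|_{L^2(0,\infty)},
\]
with $\Gamma_P=0$ on $P$. The viscosity $2$ below is the classical impedance-matching value, see~\cite{BRT82,CH08}.

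\begin{lemma}\label{lem:sandwich}
Let $b$ be any nonnegative load.
\begin{enumerate}
\item[(a)] Every design with positions $P$ satisfies $\|H\|_{\Htwo}\ge cE(P)$.
\item[(b)] The extended design with supports at $P$, and a damper of viscosity $2$ at the midpoint of each cell, satisfies $\|H\|_{\Htwo}\le CE(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At the real point $s=\omega$ we have $z=\zeta$. By Lemma~\ref{lem:real} and~\eqref{eq:cell},
\[
G\ge G_P\ge c\,\zeta^{-2}\min\{1,\zeta\xi\}\min\{1,\zeta L\}=c\,\Gamma_P.
\]
The Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$, by Hilbert's inequality~\cite[Chapter~IX]{HLP52}. Hence $\int_0^\infty|H(s)|^2\dif s\le\pi\|H\|_{\Htwo}^2$, and (a) follows from $b\ge0$.

(b) Let $s=\imag\omega$ with $\omega>0$. In a cell of length $L$, the function $V$ is even about the midpoint. For $0\le\xi\le L/2$, write $V=A_1e^{-z\xi}+A_2e^{-z(L/2-\xi)}$. The conditions $V=1$ at $\xi=0$ and $V'+s(V-1)=0$ at $\xi=L/2$ give
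\[
A_1=\frac{1-\rho e^{-zL/2}}{1+\theta e^{-zL}},\qquad A_2=\rho+\theta A_1e^{-zL/2},\qquad
\rho=\frac s{z+s},\qquad\theta=\frac{z-s}{z+s}.
\]
By~\eqref{eq:z}, $|\rho|\le1$, $|\theta|\le1$, and $\re\theta\ge0$. The denominator of $A_1$ is bounded away from zero in each of three cases.
\begin{itemize}
\item If $\omega\ge d$, then $|\theta|=d\omega/|z+s|^2\le1/2$.
\item If $\omega\le d$ and $|z|L\ge1$, then $|e^{-zL}|\le e^{-1/3}$ by~\eqref{eq:zaxis}.
\item If $|z|L\le1$, then $|\arg(\theta e^{-zL})|\le\pi/2+1<\pi$.
\end{itemize}
Thus $|V|\le C$ and $|V'|\le C|z|$, so $|G|\le C|z|^{-2}$ and $|G'|\le C/|z|$. Lemma~\ref{lem:apriori}(a) also gives $|G'|\le CL$. Since $G$ vanishes at the ends of the cell and $|z|^2\ge\zeta^2/\sqrt2$, we obtain
\[
|G(x,\imag\omega)|\le C\,\Gamma_P(x,\omega).
\]
Integration against $b\ge0$ proves (b).
\end{proof}

The midpoint dampers suppress all resonances, whatever the ratios between the cell lengths. What remains is to minimize $E(P)$, which involves neither viscosities nor oscillation.

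\subsection{An Approximation Algorithm}

\begin{theorem}\label{thm:positive}
Let $b$ be a nonnegative grid load, let $d>0$ be rational, and let $0<\varepsilon<1$. In time polynomial in the input length and $\log(1/\varepsilon)$, one can compute a design with at most $3r$ dampers and
\[
\|H\|_{\Htwo}\le C\opt_r(b)+\varepsilon.
\]
If $d\le1$, one can likewise compute a design with at most $Cr$ dampers and $\|H\|_{\Htwo}\le\opt_r(b)+\varepsilon$.
\end{theorem}

\begin{proof}
\emph{Relaxation.}
Move every position of a design to a nearest grid node, and discard those that reach $0$ or $1$. Seen from any grid node, $\xi$ becomes zero or both $\xi$ and $L$ at most double. So $E$ grows by at most a factor $4$. By Lemma~\ref{lem:sandwich}(a), some set $P^*$ of at most $r$ interior nodes has $E(P^*)\le C\opt_r(b)$.

Consider the directed graph on the nodes $0,1/n,\dots,1$, with an arc for each open interval $I$ between two nodes, directed to the right. Sets $P$ of interior nodes correspond to paths from $0$ to $1$. Moreover, $\Phi_P=\sum_I\Phi_I$ over the arcs of the path, where $\Phi_I$ is the contribution of the atoms in the cell $I$. Consider the convex problem
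\begin{equation}\label{eq:qp}
\text{minimize }\Bigl\|\sum_If_I\Phi_I\Bigr\|_{L^2(0,\infty)}^2
\end{equation}
over unit flows $f\ge0$ from $0$ to $1$ whose throughputs at the interior nodes sum to at most $r$. Its value is at most $E(P^*)^2$.

We only need to solve~\eqref{eq:qp} up to a constant factor. Choose powers of two $\omega_0<\omega_1$, polynomially bounded in $n+d$ together with their reciprocals, such that $\zeta(\omega_0)\le1$ and $\omega_1\ge\max\{n,d\}$. Every $\Phi_I$ is constant on $(0,\omega_0]$, equals $\zeta^{-2}b(I)$ on $[\omega_1,\infty)$, and changes by at most a factor $4$ on each interval $[\omega,2\omega]$. For $f\ge0$, the objective is therefore comparable to
\[
\sum_{\omega_0\le2^i\le\omega_1}2^i\Bigl|\sum_If_I\Phi_I(2^i)\Bigr|^2.
\]
Replace each $\zeta(2^i)$ by a power of two within a factor $2$. The result is a rational convex quadratic program of polynomial size, which can be solved exactly in polynomial time~\cite{KTK80}. Its solution $f$ satisfies $\|\sum f_I\Phi_I\|_{L^2}\le C\opt_r(b)$.

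\emph{Rounding.}
We use a one-dimensional form of the filtering idea of Lin and Vitter~\cite{LV92}. Scan the interior nodes from left to right and accumulate their throughputs. Whenever the sum exceeds $2/3$, add the current node to $P$ and reset the sum to zero. Then $2|P|<3r$, and the nodes inside each open cell of $P$ have total throughput at most $2/3$.

Decompose $f$ into a probability distribution on paths $\hat P$. A given open cell of $P$ contains no node of $\hat P$ with probability at least $1/3$. In that event it lies inside a cell of $\hat P$, and $\Gamma_{\hat P}\ge\Gamma_P$ on it. Taking expectations gives, componentwise,
\[
\Phi_P\le3\sum_If_I\Phi_I.
\]
Hence $E(P)\le C\opt_r(b)$. The extended design of Lemma~\ref{lem:sandwich}(b) has $2|P|+1\le3r$ dampers. Corollary~\ref{cor:stiff} replaces its supports by a viscosity of polynomial bit length, at an additional cost of at most $\varepsilon$.

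\emph{Light damping.}
For $d\le1$, the function $\Gamma_P$ is comparable to $\min\{\omega^{-2},\xi/\omega,\xi L\}$. Let $P'$ divide every cell of $P$ into $j$ equal parts. Then $\xi$ does not increase and $L$ becomes $L/j$, so
\[
\Gamma_{P'}(x,\omega)\le Cj^{-1}\Gamma_P(x,\omega/j),\qquad E(P')\le Cj^{-1/2}E(P).
\]
Apply Lemma~\ref{lem:sandwich}(b) to $P'$ with a sufficiently large absolute $j$, and then Corollary~\ref{cor:stiff}.
\end{proof}

The first part of Theorem~\ref{thm:positive} allows vector loads and $d=n$. Theorem~\ref{thm:multi} with $\gamma=3$ shows that, unless $\mathrm P=\mathrm{NP}$, it fails without the sign condition.

\section{Uniform Forcing}\label{sec:uniform}

Finally, let $b=\mathrm dx$, as in~\cite[Section~3]{MGT25}, and keep the $\Htwo$ norm.

\subsection{The Optimal Order}

\begin{corollary}\label{cor:uniform}
For all $r\ge1$ and $d>0$, the value $\opt_r(\mathrm dx)$ lies between two absolute positive multiples of $1/(r\sqrt{r+d})$.
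\end{corollary}

\begin{proof}
If $|P|\le r$, then $\xi\ge1/(4r+4)$ on at least half of the string. So $\Phi_P\ge c\min\{\zeta^{-2},r^{-2}\}$. For $\lfloor(r+1)/2\rfloor$ equal cells, the reverse inequality holds with another constant, and Lemma~\ref{lem:sandwich}(b) uses at most $r$ dampers. Let $\zeta(\omega_r)=r$, so that $\omega_r$ is comparable to $r^2/(r+d)$. Since $\zeta^2\ge r^2\omega/\omega_r$ for $\omega\ge\omega_r$, the integral of $\min\{\zeta^{-4},r^{-4}\}$ lies between $r^{-4}\omega_r$ and $2r^{-4}\omega_r$. Now apply Lemma~\ref{lem:sandwich} and Corollary~\ref{cor:stiff}.
\end{proof}

\subsection{Hardness of Exact Placement}

Under uniform forcing, cells of equal length oscillate in phase. It is therefore advantageous to make all lengths different, and this is hard when the positions are restricted.

\begin{theorem}\label{thm:uniform}
The following problem is NP-hard, even with all numbers written in unary. Given a finite set $\mathcal P\subset(0,1)$ of rational positions, an integer $r$, and positive rationals $d$, $\vv$, and $\eta$, decide whether at most $r$ dampers of viscosity $\vv$ at distinct points of $\mathcal P$ can achieve $\|H\|_{\Htwo}^2\le\eta$ under uniform forcing.
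\end{theorem}

\begin{proof}
First consider supports at a set $P$ of multiples of $1/n$, with cell lengths $L_i$. The sine expansion in each cell gives
\[
H_P(s)=\sum_i\sum_{j\text{ odd}}\frac{8L_i}{\pi^2j^2}\cdot\frac1{s^2+ds+(j\pi/L_i)^2}.
\]
The coefficients are positive and sum to $1$. The $\Htwo$ inner product of $1/(s^2+ds+\lambda)$ and $1/(s^2+ds+\lambda')$ is
\[
\frac{2d}{(\lambda-\lambda')^2+2d^2(\lambda+\lambda')}.
\]
Distinct numbers $(j\pi/L_i)^2$ differ by at least $1/n$. Hence
\begin{equation}\label{eq:theta}
d\|H_P\|_{\Htwo}^2=\sum_{i,i'}\Theta(L_i,L_{i'})+O(d^2n^2),\qquad
\Theta(L,L')=\sum_{\substack{j,j'\text{ odd}\\ j/L=j'/L'}}\frac{32L^2L'^2}{\pi^6j^3j'^3}.
\end{equation}
Note that $\Theta\ge0$ and $\Theta(L,L)=L^4/30$.

Satisfiability remains NP-complete when every literal occurs at most twice~\cite[Proposition~9.3]{Pap94}. Take such a formula with $N$ variables and clauses in total, where $N$ is large. Number the literals by distinct integers $i\in[1,2N]$, and label the first and second occurrences of literal $i$ by $i$ and $-i$. Let $T=N^5$, and lay the following $N$ blocks end to end.
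\begin{itemize}
\item A variable with literals $i,i'$ has a block of length $2T$. Its admissible points are at distances $T+i$ and $T+i'$ from the left end.
\item The $j$th clause has a block of length $2T+10Nj$. Its admissible points are at distances $T+l$ from the left end, where $l$ runs over the labels in the clause.
\end{itemize}
The $N-1$ junctions between blocks are also admissible. Let $n$ be the total length, and rescale by $1/n$. Put $r=2N-1$, $d=n^{-2}$, and $\sigma=(T/n)^4/30$. The error in~\eqref{eq:theta} is $o(\sigma)$ as $N\to\infty$.

The admissible points form $r$ clusters, one at each junction and one inside each block. Suppose that $P$ misses a cluster. Apart from cells within a cluster, the lengths are then $k_i(T/n)(1+O(N^{-3}))$, with positive integers $k_i$ that sum to $2N$ and are not all $1$. So $\sum k_i^4\ge2N+14$, and $d\|H_P\|_{\Htwo}^2\ge(2N+14-o(1))\sigma$.

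Otherwise $P$ has exactly one point in each cluster, and there are $2N$ cells of length $(T/n)(1+O(N^{-3}))$. If two lengths coincide, then $d\|H_P\|_{\Htwo}^2\ge(2N+2-o(1))\sigma$. If all lengths differ, then $j/L_i=j'/L_{i'}$ with $i\ne i'$ forces $j,j'\ge cN^3$. Each off-diagonal term in~\eqref{eq:theta} is then $O(N^{-15}\sigma)$, and $d\|H_P\|_{\Htwo}^2=(2N+o(1))\sigma$.

Interpret the choice of $T+i$ in a variable block as making literal $i$ false. Before rescaling, this choice creates the lengths $T+i$ and $T-i$. The choice of $T+l$ in clause block $j$ creates the lengths $T+l$ and $T+10Nj-l$, and the latter occurs in no other block. So all lengths differ exactly when every clause selects an occurrence of a true literal.

Set $\eta=(2N+1)\sigma/d$. By Corollary~\ref{cor:stiff}, the comparison with $\eta$ is unchanged if the supports are replaced by dampers of viscosity $\vv=n^C$, for a large absolute integer $C$. The answer is therefore yes exactly when the formula is satisfiable.
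\end{proof}

\section{Conclusions}\label{sec:conc}

Treating damper positions as continuous variables does not remove the combinatorial difficulty of damping optimization. For signed point loads, the optimal $\Htwo$ and $\Hinf$ norms of a uniform string cannot be approximated in polynomial time unless $\mathrm P=\mathrm{NP}$. For long strings with many inputs, a constant multiple of the dampers does not help, and under ETH a full search for the $\Htwo$ optimum has the best possible exponent up to a constant. For nonnegative point loads, convex optimization gives a constant-factor guarantee in $\Htwo$ with three times as many dampers.

These results concern input-output norms, and we make no claim about the average total energy criterion of~\cite{NT26}. We also leave open whether nonnegative loads admit a constant-factor approximation, uniform in $d$, with exactly $r$ dampers, and whether Theorem~\ref{thm:uniform} persists when the viscosities are free.

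\end{document}
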